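# A Converse Convergence Theorem for Sample Average Approximation Methods and Its Failure in Corank Four

Claude

*Autonomous unpublished manuscript*

For stochastic programs with nonsmooth equality constraints, accumulation points of stationary points of the sample average approximation (SAA) are known to be generalized stationary points of the true problem. We ask which stationary points arise in this way. We assume a closed convex feasible set, a square integrable Lipschitz modulus and nondegenerate gradient noise. We consider an isolated stationary point at which the true objective satisfies quadratic bounds with $d\ge1$ degenerate directions. At a degenerate interior point of a $C^2$ objective, $d$ is the corank of the Hessian. If $d\le3$, then with probability one the point is an accumulation point of exact SAA stationary points, even when arbitrarily small perturbations destroy it. For every $d\ge4$ this fails for a polynomial objective. For every $d$, a sample of size $N$ has a stationary point nearby with probability at least of order $N^{-(d-1)/2}$, and at least of order $N^{-(d-1)/4}$ at an interior point of a $C^3$ objective. Both exponents are sharp. We apply the results to stochastic programs with strongly monotone complementarity constraints.

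*Key words*: sample average approximations; stationary points; degeneracy; linking; recurrence
*MSC2020 subject classification*: Primary: 90C15, 90C31; secondary: 90C33, 58E05, 60G50

## 1. Introduction.

Consider the stochastic program

$$\min_{x\in\mathscr X}\ \vartheta(x):=\mathbb E[v(x,\xi)],\qquad v(x,\xi):=f(x,y(x,\xi),\xi). \tag{1}$$

Here $\mathscr X\subset\mathbb R^m$ is closed and convex, $f$ is continuously differentiable, and $\xi$ is a random vector with values in $\Xi$. The vector $y(x,\xi)\in\mathbb R^n$ is the unique solution of a piecewise smooth system $H(x,y,\xi)=0$. The main examples are stochastic mathematical programs with equilibrium constraints (SMPECs). Given an independent identically distributed (i.i.d.) sequence $\xi^1,\xi^2,\dots$ with the law of $\xi$, the sample average approximation (SAA) of (1) is

$$\min_{x\in\mathscr X}\ f_N(x):=\frac1N\sum_{i=1}^N v(x,\xi^i). \tag{2}$$

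Xu and Meng [21] proved that, with probability one (w.p.1), accumulation points of stationary points of (2) satisfy a weak generalized Karush-Kuhn-Tucker (GKKT) condition for (1). This gives an outer estimate for the set of accumulation points, and they discuss its precision in terms of the calculus of generalized Jacobians. The estimate could also be loose for a second reason, which is present even for smooth data: the samples might never reproduce a given stationary point of (1). This paper is concerned with that possibility. *Is an isolated stationary point of (1) an accumulation point of stationary points of (2)?*

Accumulation is the most one can ask for in general. If $v(x,\xi)=x^3/3+\xi x$ with $\xi$ uniform on $[-1,1]$, then $f_N$ has stationary points exactly when the sample mean is nonpositive. The stationary point $0$ is therefore lost infinitely often and recovered infinitely often.

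The uniform laws of Shapiro and Xu [17], Davis and Drusvyatskiy [3], and Tian and Royset [18] compare sample and true subdifferentials. In the converse direction, such comparisons produce only approximately stationary points. Exact ones have been obtained when the true point is stable under perturbation. See Robinson [16] for local minimizers, King and Rockafellar [11] and Gürkan et al. [6] for regular solutions of generalized equations, and Mei et al. [14] for nondegenerate critical points. Li et al. [13] allow singular Hessians but keep the smallest eigenvalue away from zero. Wang et al. [20] show that nonsmooth sampling can create local minimizers near a manifold of saddle points. We know of no general existence result for stationary points that small perturbations can remove.

Our results are as follows. Let $x^*$ be an isolated GKKT point with a square integrable Lipschitz modulus and nondegenerate gradient noise (Assumption 2.1). Suppose that $\vartheta$ satisfies quadratic bounds at $x^*$ with $d$ degenerate directions (Definition 2.1).

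- If $d\le3$, then w.p.1 $x^*$ is an accumulation point of stationary points of (2). This covers every such point with $\vartheta\in C^2$ when $m\le3$, and every interior one with Hessian corank at most three when $m$ is arbitrary.
- For every $d\ge4$ there is a polynomial example in which, w.p.1, problem (2) eventually has no stationary point at all.
- For every $d$, we obtain a lower bound with sharp exponent on the probability that (2) has a stationary point near $x^*$.

No stability condition is imposed on $x^*$, and the sample functions may be nonsmooth.

The number three comes from random walks. If $v(x,\xi)=\vartheta(x)+\xi^Tx$, then (2) has an interior stationary point when the negative sample mean lies in the range of $\nabla\vartheta$. This range may be a thin cusp, and simple random walk in $\mathbb Z^d$ visits a line infinitely often exactly when $d\le3$; see Dvoretzky and Erdős [4] and Itô and McKean [9]. Two difficulties remain: the cusp might be too thin to be hit exactly, and for general $v$ there is no fixed set to hit.

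We resolve both with a linking lemma for finite families of functions. It uses the classical deformation and degree technique (Chang [1], Rabinowitz [15]), and it is a quantitative relative of the results on the thickness of gradient ranges in Hartman and Nirenberg [7] and Kolář and Kristensen [12]. We apply it to a discrete sphere of samples. We then prove recurrence by a capacity estimate for the resampling energy of Efron and Stein [5].

In §2 we state the assumptions and two auxiliary lemmas. In §3 we prove the main theorem. In §4 we treat SMPECs, and in §5 we give the counterexamples. Standard proofs are placed in the appendix.

## 2. Preliminaries.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. For a locally Lipschitz function $\varphi$, we denote by $\partial\varphi(x)$ and $\varphi^\circ(x;e)$ the subdifferential and directional derivative of Clarke [2]. The normal cone to $\mathscr X$ is $\mathcal N_{\mathscr X}$, and $\overline{\lim}$ is the outer limit of a sequence of sets. The set $\Xi$ is Borel. In §§2 and 3 we use only that $v$ is Borel in $\xi$ and locally Lipschitz in $x$ on a neighborhood of $\mathscr X$.

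### 2.1. GKKT conditions.

For $x\in\mathscr X$ let

$$\rho(\varphi,x):=\operatorname{dist}\big(0,\partial\varphi(x)+\mathcal N_{\mathscr X}(x)\big).$$

We call $x$ *stationary* for $\varphi$ if $\rho(\varphi,x)=0$, and we let $S_N$ be the set of stationary points of $f_N$. The tangent cone at $x$ is the closure of the cone generated by $\mathscr X-x$. Hence separation gives, for $\gamma\ge0$,

$$\rho(\varphi,x)>\gamma\ \Longrightarrow\ \varphi^\circ(x;x'-x)<-\gamma\|x'-x\|\ \text{ for some }x'\in\mathscr X. \tag{3}$$

Following [21], $x\in\mathscr X$ is a *GKKT point* of (1) if

$$0\in\mathbb E[\partial_xv(x,\xi)]+\mathcal N_{\mathscr X}(x),$$

where the expectation is that of a random set. Let $S$ be the set of GKKT points. The set $S_w$ of *weak* GKKT points is defined by replacing $\partial_xv$ with

$$\nabla_xf-\nabla_yf\,\operatorname{conv}([\pi_y\partial H]^{-1})\,\pi_x\partial H,$$

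where $\pi_x$ and $\pi_y$ extract the corresponding blocks of the generalized Jacobian. In the setting of [21], which includes a nonatomic probability space, $S\subset S_w$.

We need the following form of the known consistency result [17, 21].

**Lemma 2.1.** *Let $\mathscr C\subset\mathscr X\setminus S$ be compact. Suppose that $v(\cdot,\xi)$ is Lipschitz with an integrable modulus near each point of $\mathscr C$. Then there is $\gamma>0$ such that, w.p.1, $\rho(f_N,\cdot)>2\gamma$ on $\mathscr C$ for all large $N$.*

### 2.2. Degenerate directions.

**Definition 2.1.** Let $1\le d\le m$ and $\alpha\ge1$. A point $x^*\in\mathscr X$ is of *type* $(d,\alpha)$ if there are constants $c,L>0$ and an orthogonal decomposition $\mathbb R^m=U\oplus Z\oplus W$ with $\dim U=d$ such that, for all small $u\in U$, $z\in Z$ and $w\in W$,

$$\vartheta(x^*+u+z)\ge\vartheta(x^*)+c\|z\|^2-L\|u\|^{1+\alpha}\quad\text{whenever }x^*+u+z\in\mathscr X, \tag{4}$$

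$$x^*+w\in\mathscr X\quad\text{and}\quad\vartheta(x^*+w)\le\vartheta(x^*)-c\|w\|^2. \tag{5}$$

Type $(d,\alpha)$ implies type $(d,1)$. There are two principal cases.

(a) Type $(m,1)$ means that $\vartheta(x)\ge\vartheta(x^*)-L\|x-x^*\|^2$ for feasible $x$ near $x^*$. This holds at every stationary point of a weakly convex $\vartheta$, and in particular of a $\vartheta$ with Lipschitz gradient. The point may lie on the boundary of $\mathscr X$.

(b) Let $x^*$ be an interior stationary point at which $\vartheta$ is $C^2$ with Hessian of corank $d\ge1$. Take for $U$, $Z$ and $W$ the null, positive and negative eigenspaces. Taylor's formula shows that $x^*$ is of type $(d,1)$, and of type $(d,2)$ if $\vartheta$ is $C^3$. If the Hessian is nonsingular, any eigenvector spans an admissible $U$, and the type is $(1,1)$.

**Assumption 2.1.** *The point $x^*\in\mathscr X$ has the following properties.*

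(a) *On a fixed neighborhood of $x^*$, the function $v(\cdot,\xi)$ is Lipschitz with modulus $\kappa(\xi)$, where $\mathbb E[\kappa(\xi)^2]<\infty$.*

(b) *$x^*$ is an isolated point of $S$.*

(c) *There is a Borel set $\Xi_0\subset\Xi$ of positive probability such that $v(\cdot,\xi)$ is differentiable at $x^*$ for $\xi\in\Xi_0$, and the covariance matrix of $\nabla_xv(x^*,\xi)$ given $\xi\in\Xi_0$ is nonsingular.*

Note that (c) allows $v(\cdot,\xi)$ to have a kink at $x^*$ with positive probability. Neither (b) nor (c) can be dropped; see §5.

### 2.3. A deformation lemma.

Suppose that $0\in\mathscr X$, and write $\mathscr X_r:=\{x\in\mathscr X:\|x\|\le r\}$. The next result is a variant of the deformation lemma of Chang [1].

**Lemma 2.2.** *Let $0<r<r'$ and $\gamma>0$, and let $\varphi$ be Lipschitz near $\mathscr X_{r'}$. Suppose that $\varphi$ has no stationary point in $\mathscr X_{r'}$, and that $\rho(\varphi,x)>\gamma$ for $x\in\mathscr X_{r'}$ with $\|x\|\ge r$. Then there is a continuous map $\eta:[0,1]\times\mathscr X_r\to\mathscr X_{r'}$ such that*

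$$\eta(0,x)=x,\qquad\varphi(\eta(t,x))\le\varphi(x)-t\gamma(r'-r).$$

## 3. Sample average approximations.

In §§3.1 and 3.2 we choose coordinates so that $x^*=0$ and $U=\mathbb R^d\times\{0\}$, with standard basis $e_1,\dots,e_d$. We identify $U$ with $\mathbb R^d$. Let $\Pi$ be the orthogonal projection onto $U\oplus W$, and put

$$Q:=[-1,1]^d,\qquad\Gamma_k:=\{j\in\mathbb Z^d:\|j\|_\infty=k\},\qquad D:=\{w\in W:\|w\|\le\delta\},\qquad M:=2^d.$$

The boundaries $\partial Q$ and $\partial D$ are taken in $U$ and $W$. If $W=\{0\}$, then $\partial D$ is empty and a supremum over it is $-\infty$.

### 3.1. A linking lemma.

The following deterministic result considers functions indexed by the discrete sphere $\Gamma_k$, each tilted in the direction opposite to its index. If neighboring functions are close in value, then one of them has an exact stationary point.

**Lemma 3.1.** *Suppose that $D\subset\mathscr X$. Let $\varphi$ be continuous on $\mathscr X_{2\delta}$, and let $\varphi_j$, $j\in\Gamma_k$, be Lipschitz near $\mathscr X_{2\delta}$. Let $\gamma,\tau,\varepsilon_1,\varepsilon_2>0$, and set*

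$$\beta:=\frac{\gamma\delta}{M+1},\qquad\mu:=\max\Big\{\sup_{\partial D}\varphi,\ \sup_D\varphi-\beta\Big\}.$$

*Suppose that the following hold for all $x\in\mathscr X_{2\delta}$ and $j,j'\in\Gamma_k$:*

(a) *$\rho(\varphi_j,x)>\gamma$ if $\|x\|\ge\delta$;*

(b) *$|\varphi_j(x)-\varphi(x)|\le\varepsilon_1$, and $|\varphi_j(x)-\varphi_{j'}(x)|\le\varepsilon_2$ if $\|j-j'\|_\infty\le1$;*

(c) *$\varphi(x)>\mu+2(M+1)\varepsilon_1$ if $\Pi x\in\tau Q$;*

(d) *$\varphi_j(x)>\sup_D\varphi_j+2M\varepsilon_2$ if $\Pi x=-\tau\theta$ for some $\theta\in\partial Q$ with $\|k\theta-j\|_\infty<1$.*

*Then some $\varphi_j$ has a stationary point in $\mathscr X_{2\delta}$.*

**Proof.** Suppose not. Number the residue classes of $\mathbb Z^d$ modulo $2$ by $i=1,\dots,M$, and let $r_i:=\delta+i\delta/(M+1)$ for $0\le i\le M+1$. For $j\in\Gamma_k$ in class $i$, Lemma 2.2 gives a deformation

$$\eta_j:[0,1]\times\mathscr X_{r_{i-1}}\to\mathscr X_{r_i},\qquad\varphi_j(\eta_j(t,x))\le\varphi_j(x)-t\beta.$$

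It also gives such a deformation $\eta_*:[0,1]\times\mathscr X_{r_M}\to\mathscr X_{2\delta}$ for one arbitrarily chosen member of the family. By (b), running any of these deformations for time $t$ increases $\varphi$ by at most $2\varepsilon_1-t\beta$.

For $q=s\theta$ with $s\in[0,1]$ and $\theta\in\partial Q$, define

$$t_j(q):=s\min\{1,\ 2(1-\|k\theta-j\|_\infty)_+\}.$$

These functions are continuous on $Q$. Call $j$ *active* at $q$ if $t_j(q)>0$. Two distinct active indices differ by at most one in each coordinate, so they belong to different classes. If $q\in\partial Q$, then $t_j(q)=1$ for a lattice point $j$ nearest to $kq$.

For $(q,w)\in Q\times D$, apply to $w$ the maps $\eta_j(t_j(q),\cdot)$ with $j$ active, in increasing order of class. Denote the result by $\Phi(q,w)\in\mathscr X_{r_M}$. Each of the $M$ stages is continuous in $q$ and the current point, because at most one index of each class is active and $\eta_j(0,\cdot)$ is the identity. Thus $\Phi$ is continuous, and $\Phi(0,w)=w$. Moreover,

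$$\varphi(\Phi(q,w))\le\varphi(w)+2M\varepsilon_1-\beta\,\mathbf 1_{\{q\in\partial Q\}}. \tag{6}$$

Consider the maps $\Psi_t:Q\times D\to U\oplus W$ given by

$$\Psi_t(q,w):=\Pi\eta_*(t,\Phi(q,w))+\tau q,\qquad0\le t\le1.$$

If $t=1$, or if $(q,w)$ lies on the boundary of $Q\times D$, then (6) gives

$$\varphi(\eta_*(t,\Phi(q,w)))\le\mu+2(M+1)\varepsilon_1.$$

By (c), $\Psi_t(q,w)\ne0$ in both cases. Hence the Brouwer degree of $\Psi_0$ at $0$ equals that of $\Psi_1$, which is zero.

Now consider the homotopy

$$(q,w)\mapsto\Pi\Phi(sq,w)+\tau q,\qquad0\le s\le1.$$

It has no zero with $w\in\partial D$, by (6) and (c). Let $q\in\partial Q$, and choose $j\in\Gamma_k$ with $\|kq-j\|_\infty<1$. Every index active at $sq$ is within distance one of $j$ in the maximum norm. By (b), each stage therefore increases $\varphi_j$ by at most $2\varepsilon_2$, and so

$$\varphi_j(\Phi(sq,w))\le\sup_D\varphi_j+2M\varepsilon_2.$$

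By (d), there is no zero with $q\in\partial Q$. The homotopy joins $\Psi_0$ to the map $(q,w)\mapsto\tau q+w$, which has degree one. This is a contradiction. □

### 3.2. A lattice of samples.

Let Assumption 2.1 hold, and let $x^*=0$ be of type $(d,\alpha)$. Subtracting $v(0,\xi)$, we may assume that $v(0,\xi)=0$. Fix $\delta>0$ so small that (4), (5) and the Lipschitz bound hold on the ball of radius $3\delta$, and $S\cap\mathscr X_{3\delta}=\{0\}$. Let

$$\mathscr E_N:=\{S_N\cap\mathscr X_{2\delta}\ne\emptyset\}.$$

We regard $\mathscr E_N$ as a symmetric subset of $\Xi^N$. It is Borel. Indeed, stationarity means that $f_N^\circ(x;x'-x)\ge0$ for all $x'$ in a countable dense subset of $\mathscr X$. So $\mathscr E_N$ is the projection of a Borel set with compact sections, and Kechris [10, Theorem 18.18] applies.

We shall construct a family of samples in which neighbors differ by one observation and each member has a law comparable to that of an i.i.d. sample.

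Write $g(\xi)$ for the gradient $\nabla_xv(0,\xi)$, taken as a column vector. By dominated convergence, we may shrink $\Xi_0$ so that $\kappa\le\bar\kappa$ on it for a constant $\bar\kappa$, while the covariance stays nonsingular. Let $\nu$ be the law of $\xi$ given $\xi\in\Xi_0$, and let $\bar g$ and $\Sigma$ be the mean and covariance of $g$ under $\nu$. Choose $\lambda>0$ so that the functions

$$\psi_a:=\lambda e_a^T\Sigma^{-1}(g-\bar g),\qquad a=1,\dots,d,$$

are bounded by one on $\Xi_0$. The probability measures $\nu_{a\pm}:=(1\mp\psi_a)\nu$ satisfy

$$\int g\,d\nu_{a+}-\int g\,d\nu_{a-}=-2\lambda e_a. \tag{7}$$

With $p_*:=P(\xi\in\Xi_0)/(2d)$, the law of $\xi$ is the mixture

$$(1-2dp_*)\nu_0+p_*\sum_{a=1}^d(\nu_{a+}+\nu_{a-}).$$

Here $\nu_0$ is the law of $\xi$ given $\xi\notin\Xi_0$, and the first term is omitted if its weight is zero. An observation can thus be generated by first drawing a *label* $0$, $a+$ or $a-$.

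For each label, take an infinite i.i.d. list from the corresponding law, with all lists independent. For a vector $\mathbf n$ of label counts with sum $N$, let $\omega(\mathbf n)$ be the unordered sample formed by the initial segments of the lists with these lengths. For $j\in\mathbb Z^d$, let $\mathbf n[j]$ be obtained by adding $j_a$ to $n_{a+}$ and subtracting $j_a$ from $n_{a-}$, for each $a$.

Now draw $\mathbf n$ from the multinomial law $P_N$ of the label counts, independently of the lists. Put $\omega_j:=\omega(\mathbf n[j])$, and let $\varphi_j$ be the sample average of $v$ over $\omega_j$. Then $\omega_0$ is distributed as an unordered i.i.d. sample. For $R\ge1$, let

$$G:=\{|n_{a\pm}-p_*N|\le4\sqrt N\ \text{for all }2d\text{ labels }a\pm\},\qquad J_N:=\{j\in\mathbb Z^d:\|j\|_\infty\le2R\sqrt N\}.$$

Chebyshev's inequality gives $P(G)\ge15/16$. For large $N$, all $\omega_j$ with $j\in J_N$ are defined on $G$. Two of them differ by at most $d\|j-j'\|_\infty$ exchanges of elements of $\Xi_0$. Hence, on the ball of radius $3\delta$,

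$$\operatorname{Lip}(\varphi_j-\varphi_{j'})\le2d\bar\kappa\|j-j'\|_\infty/N,\qquad\varphi_j(0)=0. \tag{8}$$

For a symmetric Borel function $h:\Xi^N\to[0,1]$, write $\mathbb Eh:=\mathbb E[h(\xi^1,\dots,\xi^N)]$ and

$$\mathscr D_N(h):=\mathbb E\big[(h(\xi^1,\dots,\xi^{N-1},\xi^N)-h(\xi^1,\dots,\xi^{N-1},\tilde\xi))^2\big],$$

where $\tilde\xi$ is an independent copy of $\xi$.

**Lemma 3.2.** *For each $R$ there is a constant $C$ such that, for all large $N$, all such $h$ and all $j\in J_N$,*

$$\mathbb E[\mathbf 1_Gh(\omega_j)]\le C\,\mathbb Eh.$$

*If also $j+e_a\in J_N$, then*

$$\mathbb E[\mathbf 1_G(h(\omega_{j+e_a})-h(\omega_j))^2]\le C\,\mathscr D_N(h).$$

**Proof.** The labels $a+$ and $a-$ are equally likely, so

$$P_N(\mathbf n[\pm e_a])/P_N(\mathbf n)=n_{a\mp}/(n_{a\pm}+1).$$

This ratio is $1+O(N^{-1/2})$ as long as the counts $n_{a\pm}$ are within $(4+2R)\sqrt N$ of $p_*N$. Multiplying at most $2dR\sqrt N$ such ratios gives

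$$P_N(\mathbf n)\le C'P_N(\mathbf n[j]),\qquad\mathbf n\in G,\ j\in J_N.$$

Since $\mathbf n\mapsto\mathbf n[j]$ is injective, the first inequality follows.

For the second, generate $\xi^1,\dots,\xi^N,\tilde\xi$ with labels. Consider the event that the first $N$ labels have counts $\mathbf n'$, that $\xi^N$ has label $a-$, and that $\tilde\xi$ has label $a+$. Its probability is $P_N(\mathbf n')(n'_{a-}/N)p_*$. Given this event, the two unordered samples in $\mathscr D_N(h)$ have the joint law of $\omega(\mathbf n')$ and $\omega(\mathbf n'[e_a])$. We sum over $\mathbf n'=\mathbf n[j]$ with $\mathbf n\in G$. For these vectors $n'_{a-}\ge p_*N/2$, and therefore

$$\mathscr D_N(h)\ge\frac{p_*^2}{2C'}\,\mathbb E[\mathbf 1_G(h(\omega_{j+e_a})-h(\omega_j))^2].\qquad\square$$

The next lemma shows that moving in the lattice tilts the objective linearly, up to an error whose constant does not depend on $R$.

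**Lemma 3.3.** *There is a constant $K$ with the following property. For every $R\ge1$ and every positive sequence $\tau=\tau_N\to0$, with probability at least $7/8-o(1)$ the event $G$ occurs and*

$$\Big|\varphi_j(x)-\vartheta(x)+\frac{2\lambda}Nj^Tx\Big|\le\frac K{\sqrt N}\Big(\tau+\frac{\|x\|^2}\tau\Big)\quad\text{for all }j\in J_N,\ \|x\|\le2\delta. \tag{9}$$

**Proof.** Define

$$\|\varphi\|_{(\tau)}:=\sup_{\|x\|\le2\delta}\frac{|\varphi(x)|}{\tau+\|x\|^2/\tau}.$$

The class $\{v(x,\cdot):\|x\|\le r\}$ is Lipschitz in a finite-dimensional parameter and has envelope $r\kappa$. The bracketing maximal inequality (van der Vaart [19, Example 19.7 and Corollary 19.35]) therefore gives a constant $C_1$ such that

$$\mathbb E\sup_{\|x\|\le r}|f_N(x)-\vartheta(x)|\le C_1rN^{-1/2}\qquad\text{for all }N\text{ and }0<r\le2\delta. \tag{10}$$

We apply this to the ball $\|x\|\le\tau$ and to the shells $2^{i-1}\tau<\|x\|\le2^i\tau$, and obtain

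$$\mathbb E\|\varphi_0-\vartheta\|_{(\tau)}\le C_1N^{-1/2}\Big(1+\sum_{i\ge1}\frac{2^i}{4^{i-1}}\Big)=5C_1N^{-1/2}.$$

With $K:=80C_1+1$, Markov's inequality shows that $\|\varphi_0-\vartheta\|_{(\tau)}\le(K-1)N^{-1/2}$ with probability at least $15/16$.

Now condition on a value $\mathbf n\in G$. The function $N(\varphi_j-\varphi_0)$ is a signed sum of terms $v(\cdot,\zeta)$. As $j$ ranges over $J_N$, the entries $\zeta$ involved come from a fixed set of at most $8dR\sqrt N$ positions in the lists $a\pm$. Write

$$v(x,\zeta)=g(\zeta)^Tx+\Delta(x,\zeta).$$

For $\zeta\in\Xi_0$ we have $|\Delta(x,\zeta)|\le2\bar\kappa\|x\|$ and $\Delta(x,\zeta)=o(\|x\|)$. Since $2\|x\|\le\tau+\|x\|^2/\tau$, it follows that $\|\Delta(\cdot,\zeta)\|_{(\tau)}\le\bar\kappa$. By treating small $\|x\|$ and the remaining $x$ separately, we also get $\|\Delta(\cdot,\zeta)\|_{(\tau)}\to0$ as $\tau\to0$. By dominated convergence, the sum of these norms over all the positions has expectation $o(\sqrt N)$.

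For each $a$ and each sign of $j_a$, the gradients $g(\zeta)$ add up to a random walk indexed by $|j_a|$. Its increments are bounded and i.i.d., and by (7) its mean is $-2\lambda j_ae_a$. Kolmogorov's inequality shows that its largest deviation from the mean is of order $N^{1/4}$ in probability. A linear function $x\mapsto b^Tx$ has norm at most $\|b\|/2$. Consequently,

$$\max_{j\in J_N}\big\|\varphi_j-\varphi_0+2\lambda j^T(\cdot)/N\big\|_{(\tau)}\le N^{-1/2}$$

with conditional probability tending to one, uniformly for $\mathbf n\in G$. The two estimates together give (9). □

**Proposition 3.1.** *There is $R\ge1$ with the following property. Put*

$$\ell:=\lceil N^{(1-1/\alpha)/2}\rceil,\qquad k:=\lceil R\sqrt N/\ell\rceil.$$

*For all large $N$, with probability at least $1/2$, the event $G$ occurs and $\omega_{\ell j}\in\mathscr E_N$ for some $j\in\Gamma_k$.*

**Proof.** For large $N$ we have $R\sqrt N\le k\ell\le2R\sqrt N$, so $\ell\Gamma_k\subset J_N$. Let

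$$T:=\max\{1,K/c\},\qquad\tau:=TN^{-1/(2\alpha)},\qquad\sigma:=\tau N^{-1/2}.$$

Since $\alpha\ge1$, we have

$$KN^{-1/2}/\tau\le c,\qquad\tau^{1+\alpha}=T^\alpha\sigma,\qquad\ell/N\le2\sigma. \tag{11}$$

We verify the hypotheses of Lemma 3.1 for $\varphi=\vartheta$ and the family $(\varphi_{\ell j})_{j\in\Gamma_k}$. We use the constants

$$\varepsilon_1:=N^{-1/4},\qquad\varepsilon_2:=8d\bar\kappa\delta\sigma,$$

and the number $\gamma$ given by Lemma 2.1 for $\mathscr C=\{x\in\mathscr X_{2\delta}:\|x\|\ge\delta\}$.

By (8), every $\varphi_{\ell j}-\varphi_0$ has Lipschitz modulus $O(N^{-1/2})$. Lemma 2.1 and (10) therefore give (a) and the first part of (b), except on a subset of $G$ whose probability tends to zero. The second part of (b) follows from (8) and (11).

By (5), $\mu\le-\min\{c\delta^2,\beta\}<0$. By (4), $\vartheta(x)\ge-L(\sqrt d\,\tau)^{1+\alpha}$ whenever $x\in\mathscr X_{2\delta}$ and $\Pi x\in\tau Q$. Hence (c) holds for large $N$.

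To verify (d), suppose that (9) holds. For $w\in D$ we have $j^Tw=0$. Thus (5), (9) and (11) give

$$\varphi_{\ell j}(w)\le-c\|w\|^2+K\sigma+c\|w\|^2=K\sigma.$$

Let $x=-\tau\theta+z\in\mathscr X_{2\delta}$, where $z\in Z$, $\theta\in\partial Q$ and $\|k\theta-j\|_\infty<1$. Each product $j_a\theta_a$ is nonnegative, and it equals $k$ when $|\theta_a|=1$. So $j^T\theta\ge k$, and

$$-2\lambda\ell j^Tx/N\ge2\lambda R\sigma.$$

Using (4), (9) and (11), we see that the terms in $\|z\|^2$ cancel, and

$$\varphi_{\ell j}(x)\ge\sigma\big[2\lambda R-Ld^{(1+\alpha)/2}T^\alpha-K(1+d)\big].$$

Therefore (d) holds provided that

$$2\lambda R>Ld^{(1+\alpha)/2}T^\alpha+K(2+d)+16Md\bar\kappa\delta.$$

The right-hand side does not depend on $R$, so we can fix such an $R$. All hypotheses of Lemma 3.1 then hold with probability at least $7/8-o(1)$. □

For $d\le3$, the discrete sphere $\Gamma_k$ has dimension at most two. This turns Proposition 3.1 into a capacity estimate.

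**Lemma 3.4.** *Let $d\le3$. Put $b_N:=N$ if $d\le2$, and $b_N:=N\log N$ if $d=3$. There is a constant $C_2$ such that, for all large $N$, every symmetric Borel function $h:\Xi^N\to[0,1]$ that equals one on $\mathscr E_N$ satisfies*

$$1\le C_2\big(\mathbb Eh+b_N\mathscr D_N(h)\big).$$

**Proof.** We use Proposition 3.1 with $\alpha=1$, so that $\ell=1$ and $k\le2R\sqrt N$. It gives

$$\mathbb E\Big[\mathbf 1_G\max_{j\in\Gamma_k}h(\omega_j)^2\Big]\ge\frac12.$$

The set $\Gamma_k$ is the union of $2d$ faces. Each face $A$ is a grid of dimension $d-1$ and side $2k+1$, with $O(k^{d-1})$ edges. Lemma A.1 gives

$$\max_{j\in A}h(\omega_j)^2\le\frac2{|A|}\sum_{j\in A}h(\omega_j)^2+C\varrho\sum_{\{j,j'\}\text{ edge of }A}(h(\omega_j)-h(\omega_{j'}))^2,$$

where $\varrho=0$, $k$ and $\log(2k+1)$ for $d=1$, $2$ and $3$, respectively. Multiply by $\mathbf 1_G$, take expectations, sum over the faces and apply Lemma 3.2. Since $h^2\le h$ and $\varrho k^{d-1}=O(b_N)$, the result follows. □

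### 3.3. Recovery of GKKT points.

We can now prove the main result.

**Theorem 3.1.** *Let Assumption 2.1 hold at a point $x^*$ of type $(d,\alpha)$. Fix a neighborhood of $x^*$, and let $\mathscr E_N$ be the event that $S_N$ meets it. There is $c_0>0$ such that the following hold.*

(i) *For all large $N$,*

$$P(\mathscr E_N)\ge c_0N^{-(d-1)/(2\alpha)}.$$

(ii) *Let $d\le3$. Put $N_2:=2N_1$ if $d\le2$, and $N_2:=N_1^2$ if $d=3$. For all large $N_1$,*

$$P(\mathscr E_{N_1}\cup\dots\cup\mathscr E_{N_2})\ge c_0.$$

(iii) *If $d\le3$, then $x^*\in\overline{\lim}\,S_N$ w.p.1.*

**Proof.** It suffices to consider the events $\mathscr E_N$ of §3.2, with $\delta$ arbitrarily small.

Part (i). By Proposition 3.1 and Lemma 3.2,

$$\frac12\le\sum_{j\in\Gamma_k}P\big(G\cap\{\omega_{\ell j}\in\mathscr E_N\}\big)\le C|\Gamma_k|\,P(\mathscr E_N).$$

Since $|\Gamma_k|=O(k^{d-1})$ and $k\le2RN^{1/(2\alpha)}$, the bound follows.

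Part (ii). For $N_1\le N\le N_2$, let $h_N(\xi^1,\dots,\xi^N)$ be the probability of $\mathscr E_N\cup\dots\cup\mathscr E_{N_2}$ obtained by integrating out the later observations. This function is symmetric and equals one on $\mathscr E_N$. Put $p:=\mathbb Eh_{N_1}$, which is the probability to be estimated. Then $\mathbb Eh_N\le p$.

For $N>N_1$, let $\bar h_{N-1}:=\mathbb E[h_N\mid\xi^1,\dots,\xi^{N-1}]$. Since $0\le\bar h_{N-1}\le h_{N-1}\le1$, we have

$$\tfrac12\mathscr D_N(h_N)=\mathbb Eh_N^2-\mathbb E\bar h_{N-1}^2\le\mathbb Eh_N^2-\mathbb Eh_{N-1}^2+2(\mathbb Eh_{N-1}-\mathbb Eh_N).$$

The right-hand side telescopes. As $h_{N_2}^2\le h_{N_2}$, we obtain

$$\sum_{N_1<N\le N_2}\mathscr D_N(h_N)\le4p. \tag{12}$$

Either $p\ge1/(2C_2)$, or Lemma 3.4 gives $\mathscr D_N(h_N)\ge1/(2C_2b_N)$ for every $N$ in this sum. In the latter case (12) yields

$$p\ge\frac1{8C_2}\sum_{N_1<N\le N_2}\frac1{b_N}.$$

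With the stated choices of $N_2$, the last sum tends to $\log2$. This proves (ii).

Part (iii). By (ii), the event that infinitely many $\mathscr E_N$ occur has probability at least $c_0$. It is invariant under finite permutations of the observations. By the zero-one law of Hewitt and Savage [8], its probability is one. Letting $\delta$ run through a sequence tending to zero completes the proof. □

**Corollary 3.1.** *Suppose that $v(\cdot,\xi)$ is Lipschitz with an integrable modulus near each point of $\mathscr X$, and that $S$ is finite. Suppose also that each point of $S$ satisfies Assumption 2.1 and is of type $(d,1)$ for some $d\le3$. Then*

$$\overline{\lim}\,S_N=S\quad\text{w.p.1}.$$

**Proof.** Theorem 3.1 gives $S\subset\overline{\lim}\,S_N$. For the reverse inclusion, cover $\mathscr X\setminus S$ by the relative interiors of countably many compact subsets of it, and apply Lemma 2.1 to each. □

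The threshold changes if the sample is redrawn for each $N$.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, suppose that the samples of different sizes are independent of one another. If $d\le1+2\alpha$, then $x^*\in\overline{\lim}\,S_N$ w.p.1.*

**Proof.** The lower bounds in Theorem 3.1(i) have infinite sum, so the second Borel-Cantelli lemma applies. □

At interior points of a $C^3$ objective, fresh samples thus recover coranks up to five. A single growing sample recovers coranks up to three. We show in §5 that both numbers are best possible.

## 4. Application in SMPECs.

Let $y(x,\xi)$ solve the complementarity problem

$$0\le y\perp F(x,y,\xi)\ge0,$$

so that (1) holds with $H=\min(y,F)$. We assume that $\Xi$ is compact, that $f$ and $F$ are twice continuously differentiable, and that $F$ is strongly monotone in $y$, uniformly in $(x,\xi)$. As in [21], the underlying probability space is nonatomic.

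Define the complementarity margin

$$\chi(x,\xi):=\min_i\{y_i(x,\xi)+F_i(x,y(x,\xi),\xi)\}.$$

We impose at $x^*$ the condition

$$P(\chi(x^*,\xi)\le t)\le Ct\qquad\text{for all }t>0. \tag{13}$$

It allows the kinks of the sample functions to accumulate at $x^*$.

Condition (13) holds at every point if $F=F_0(x,y)+\xi'$, where $\xi'$ is a subvector of $\xi$ with a bounded density. To see this, put $z:=y-F$. Then $\chi=\min_i|z_i|$ and $\xi'=z_+-z-F_0(x^*,z_+)$. The event in (13) thus places $\xi'$ in a Lipschitz image of $n$ bounded slabs of width $2t$.

**Proposition 4.1.** *Let $x^*$ be an isolated weak GKKT point satisfying (13), and suppose that $\nabla_xv(x^*,\xi)$ has a nonsingular covariance matrix. Then the conclusions of Theorem 3.1 hold with $d=m$ and $\alpha=1$. In particular, if $m\le3$, the set $S_w$ is finite, and all its points satisfy these conditions, then*

$$\overline{\lim}\,S_N=S_w\quad\text{w.p.1}.$$

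**Proof.** Strong monotonicity implies that $y(\cdot,\xi)$ is bounded and Lipschitz on bounded sets, uniformly in $\xi$. The same is then true of $F(\cdot,y(\cdot,\xi),\xi)$ and $v(\cdot,\xi)$. This gives Assumption 2.1(a).

Consequently there is a constant $C'$ such that, for $x$ near $x^*$ with $C'\|x-x^*\|<\chi(x^*,\xi)$, the index set $I:=\{i:y_i(x,\xi)>0\}$ does not depend on $x$. For these $x$, the vector $y_I$ solves $F_I=0$ with the other components of $y$ equal to zero. The matrix $\nabla_{y_I}F_I$ has a uniformly bounded inverse. By the implicit function theorem, $v(\cdot,\xi)$ is $C^2$ there, with a uniformly bounded Hessian.

In particular, $g(\xi):=\nabla_xv(x^*,\xi)$ exists w.p.1, and Assumption 2.1(c) holds. For $x$ near $x^*$ and $r:=\|x-x^*\|$, we also have

$$|v(x,\xi)-v(x^*,\xi)-g(\xi)^T(x-x^*)|\le C''r^2+C''r\,\mathbf 1_{\{\chi(x^*,\xi)\le C'r\}}.$$

By (13), the right-hand side has expectation $O(r^2)$.

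For almost every $\xi$, the function $H$ is smooth near $(x^*,y(x^*,\xi),\xi)$. So the GKKT and weak GKKT conditions at $x^*$ both reduce to $-\mathbb E[g]\in\mathcal N_{\mathscr X}(x^*)$. Thus $x^*\in S$, and it is isolated in $S$ because $S\subset S_w$. Moreover, $\vartheta(x)\ge\vartheta(x^*)-L\|x-x^*\|^2$ for feasible $x$ near $x^*$, so $x^*$ is of type $(m,1)$. Theorem 3.1 and Corollary 3.1 now apply. □

## 5. Examples.

Let $d\ge2$, let $\mathscr X=\mathbb R^d$, and write $x=(x_1,\bar x)\in\mathbb R\times\mathbb R^{d-1}$. Let $\xi$ be uniform on $[-1,1]^d$. For $\alpha>0$ and an integer $q>\alpha/2$, consider

$$v(x,\xi)=\frac{x_1|x_1|^\alpha}{1+\alpha}+x_1\|\bar x\|^{2q}+\xi^Tx. \tag{14}$$

This is an SMPEC of the form (1). Indeed, if $0\le y\perp y-x_1\ge0$, then $x_1|x_1|^\alpha=2|y|^{1+\alpha}-|x_1|^{1+\alpha}$. The gradient of the true objective is

$$\nabla\vartheta(x)=\big(|x_1|^\alpha+\|\bar x\|^{2q},\ 2qx_1\|\bar x\|^{2q-2}\bar x\big).$$

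Hence $S=\{0\}$ and Assumption 2.1 holds. If $\alpha\ge1$, the origin is of type $(d,\alpha)$. Adding $\epsilon x_1$ to $\vartheta$, with any $\epsilon>0$, removes all stationary points.

**Proposition 5.1.** *In example (14), let $\varsigma:=1/\alpha-1/(2q)>0$. Then*

(i) *$P(S_N\ne\emptyset)\le CN^{-(d-1)\varsigma/2}$ for some constant $C$;*

(ii) *if $d\ge4$, then w.p.1 $S_N=\emptyset$ for all large $N$.*

**Proof.** Write $\xi^1+\dots+\xi^N=(Y_N,\bar Y_N)\in\mathbb R\times\mathbb R^{d-1}$. If $x\in S_N$, then

$$|x_1|^\alpha+\|\bar x\|^{2q}=|Y_N|/N,\qquad\|\bar Y_N\|/N=2q|x_1|\,\|\bar x\|^{2q-1}.$$

It follows that

$$\|\bar Y_N\|\le2qN^{-\varsigma}|Y_N|^{1+\varsigma}. \tag{15}$$

The $d$ coordinates of the sum are independent. Each has a density bounded by $O(N^{-1/2})$, as is seen by integrating its characteristic function $(\sin t/t)^N$.

Part (i). Conditioning on $Y_N$, we bound the probability of (15) by a constant times

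$$N^{-(d-1)(1/2+\varsigma)}\,\mathbb E|Y_N|^{(d-1)(1+\varsigma)}=O(N^{-(d-1)\varsigma/2}).$$

Part (ii). Fix $0<\epsilon<\min\{\varsigma,1\}/2$. W.p.1, $|Y_N|\le\sqrt N\log N$ for all large $N$. For large $N$, (15) then forces $\|\bar Y_N\|\le N^{1/2-\epsilon}$. We show that this happens only finitely often, by the argument of Dvoretzky and Erdős [4].

Let $N_0$ be a power of two, and put $r:=(2N_0)^{1/2-\epsilon}$. Cover $[N_0,2N_0]$ by $O(N_0^{2\epsilon})$ integer intervals of length at most $r^2$. Suppose that $\|\bar Y_N\|\le r$ at some time in one of them. By the strong Markov property and Chebyshev's inequality, the walk is then within distance $C'r$ of the origin at the right endpoint with conditional probability at least $1/2$. By the density bound, the latter event has probability $O(N_0^{-(d-1)\epsilon})$.

Summing over the intervals gives $O(N_0^{-(d-3)\epsilon})$. This is summable over the powers of two when $d\ge4$, and the Borel-Cantelli lemma completes the proof. □

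Proposition 5.1 has four consequences.

*The bound $d\le3$ is sharp.* For $\alpha=q=2$, the true objective is the polynomial

$$\vartheta(x)=x_1^3/3+x_1\|\bar x\|^4,$$

whose Hessian vanishes at the origin. For $d=2$ and $d=3$, we have $P(S_N\ne\emptyset)\to0$, yet w.p.1 the origin is an accumulation point of SAA stationary points. For $d\ge4$, w.p.1 it is not. Adding the squares of further variables gives examples of corank $d$ in any dimension $m\ge d$.

*The probability exponent is sharp.* Letting $q\to\infty$ shows that the exponent $(d-1)/(2\alpha)$ in Theorem 3.1(i) cannot be lowered for any $d\ge2$ and $\alpha\ge1$.

*Corollary 3.2 is sharp.* If $d>1+2\alpha$ and $q$ is large, the probabilities in Proposition 5.1(i) are summable. The origin is then lost w.p.1, whatever the dependence between samples of different sizes.

*The quadratic bound is needed.* The same summability holds when $d=3$ and $\alpha<1$, or $d=2$ and $\alpha<1/2$, with $q$ large. In these cases $\nabla\vartheta$ is locally Hölder continuous with exponent $\alpha$. So for $d=3$ the exponent $1+\alpha$ in (4) cannot be taken below two.

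Finally, let $\xi$ be uniform on $[-1,1]^2$. For $v=\xi^Tx$, every point is a GKKT point, but w.p.1 every $S_N$ is empty. Thus isolation is needed. For $v=x_1^3/3+x_1x_2^2+\xi_2x_2$, the origin is isolated, but again w.p.1 every $S_N$ is empty. Thus nondegenerate noise is needed.

The gradient structure is also essential. The planar equation $\mathbb E[(\|x\|^2,0)+\xi]=0$ has an isolated solution and nondegenerate noise, but w.p.1 none of its sample average approximations has a solution.

## Appendix.

**Lemma A.1.** *Let $h$ be a real function on the grid $\{1,\dots,s\}^r$, where $s\ge2$. Let $\bar h$ be its average, and let $\mathscr Q$ be the sum of its squared differences across the edges. Then $\max(h-\bar h)^2\le s\mathscr Q$ if $r=1$. If $r=2$, then $\max(h-\bar h)^2\le C\mathscr Q\log s$ for an absolute constant $C$.*

**Proof.** The case $r=1$ follows from the Cauchy-Schwarz inequality. For $r=2$, the graph Laplacian has an orthonormal eigenbasis of products of cosines, indexed by $0\le a,b<s$ and bounded by $2/s$. The eigenvalues are

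$$4\sin^2\frac{\pi a}{2s}+4\sin^2\frac{\pi b}{2s}\ge\frac{4(a^2+b^2)}{s^2}.$$

Expanding $h-\bar h$ in this basis and applying the Cauchy-Schwarz inequality gives

$$\max(h-\bar h)^2\le\mathscr Q\sum_{(a,b)\ne(0,0)}\frac1{a^2+b^2}\le C\mathscr Q\log s.\qquad\square$$

**Proof of Lemma 2.1.** Fix $x\in\mathscr C$, and let $\kappa$ be the integrable modulus near $x$. The set $\mathbb E[\partial_xv(x,\xi)]$ is compact and convex, with support function $\mathbb E[v^\circ(x,\xi;\cdot)]$. Since $x\notin S$, separation gives $x'\in\mathscr X$ such that $\mathbb E[v^\circ(x,\xi;e)]<0$ for $e:=x'-x$. Define

$$u_s(\xi):=s\kappa(\xi)+\sup_{\|z-x\|<s,\ 0<t<s}\frac{v(z+te,\xi)-v(z,\xi)}t.$$

These measurable functions converge to $v^\circ(x,\xi;e)$ as $s\downarrow0$, and they are dominated by a multiple of $\kappa$. Hence $\mathbb E[u_s]<0$ for some small $s$.

If $z\in\mathscr X$, $\|z-x\|<s$ and $\zeta\in\partial f_N(z)+\mathcal N_{\mathscr X}(z)$, then

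$$-\|\zeta\|(\|e\|+s)\le\zeta^T(x'-z)\le f_N^\circ(z;x'-z)\le\frac1N\sum_{i=1}^Nu_s(\xi^i).$$

The strong law of large numbers and a finite cover of $\mathscr C$ give the result. □

**Proof of Lemma 2.2.** By (3), for each $x\in\mathscr X_{r'}$ there are $x'\in\mathscr X$ and $a_x>0$ such that

$$\varphi^\circ(x;x'-x)<-a_x,\qquad\text{and also}\quad a_x>\gamma\|x'-x\|\ \text{ if }\|x\|\ge r.$$

By upper semicontinuity, these inequalities persist, with the same $x'$ and $a_x$, on an open neighborhood of $x$. If $\|x\|<r$, we take this neighborhood inside the open ball of radius $r$.

Choose a finite subcover, with corresponding data $x_l'$ and $a_l$. Choose smooth, nonnegative, compactly supported functions $\lambda_l$ subordinate to it, with sum one on $\mathscr X_{r'}$. Put

$$V(z):=\sum_l\lambda_l(z)\,\frac{x_l'-z}{a_l}.$$

A solution of $\dot z=V(z)$ is, at every positive time, a convex combination of $z(0)$ and the points $x_l'$. So it stays in $\mathscr X$ if it starts there. On $\mathscr X_{r'}$, sublinearity gives $\varphi^\circ(z;V(z))\le-1$, and $\|V(z)\|\le1/\gamma$ whenever $\|z\|\ge r$.

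A solution starting in $\mathscr X_r$ therefore remains in $\mathscr X_{r'}$ up to time $\gamma(r'-r)$, and $\varphi$ decreases along it at rate at least one. Let $\eta(t,x)$ be the position at time $t\gamma(r'-r)$ of the solution starting at $x$. □
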